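# How many queries does it take to erase any watermark?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Black-box attacks based on gradient estimation are well understood when the decision boundary is a hyperplane. A watermark designer, however, chooses the boundary and may make it non-convex, fractal or random. We solve the resulting game, up to absolute constants, for every Gaussian host. Let the host have variances $\sigma_1^2,\dots,\sigma_D^2$, the embedding distortion be $\Delta^2$, and the false-alarm probability be $e^{-\ell}$. Under a mild condition on these parameters, the best $K$-query attack against the best scheme has squared distortion of order**
$$\Delta^2+\sum_{j=1}^D\min\Big\{\sigma_j^2,\ \frac{\Delta^2}{\ell+\sqrt K}\Big\}.$$
**For a weak watermark in a white host, $\Theta(D^2)$ queries are thus necessary and sufficient to remove any watermark at a constant multiple of its embedding distortion. A single attack reaches the upper bound. It knows nothing about the detector and uses the classical sign estimator of the gradient, with one query per iteration. An explicit scheme reaches the lower bound against all adaptive attacks.**

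***Index Terms*—Oracle attacks, watermarking, adversarial examples, black-box, query complexity**

## I. Introduction

A decision-based attack tries to change the label of an input while seeing only the labels of the points it submits. Gesny, Giboulot and Furon [1] ask when such an attack should spend queries on estimating a gradient. They answer for two attacks, `SurFree` and `CGBA`, and for a flat boundary. They also recall that the problem first arose in watermarking, under the name of oracle attack [2].

That origin changes the question. In watermarking, the boundary is built by an opponent who expects the attack, so flatness, smoothness and convexity cannot be assumed. The designer has only two obligations: the marked content must be close to the original, and unmarked content must rarely trigger the detector. What can $K$ queries achieve when nothing else is known, and is gradient estimation still a good use of them?

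We answer both questions for Gaussian hosts. Theorem 1 gives the value of the game for every budget $K$ as a reverse water-filling formula. Against the best defense, queries start to help only when $K$ is of order $\ell^2$. For a white host, the squared distortion then falls as $K^{-1/2}$ until $K$ is of order $D^2$. Gradient estimation attains this rate, and no attack does better.

Two ideas give the upper bound. The attack discloses its own input to itself gradually, which removes any need for a regular boundary. It also reuses the error of its gradient estimate as smoothing noise, which gives the optimal number of queries. For the lower bound, we quantize a secret subset of the coordinates and let each one have only a small influence on the answer. Complete proofs are in the appendix.

## II. Related Work

### A. Watermarking Literature

Sensitivity attacks break correlation detectors, and many other regular detectors, with a number of queries roughly linear in the dimension [2]–[4]. Several countermeasures followed. Linnartz and van Dijk [5] randomize the answer near the threshold and study the information leaked by each query. El Choubassi and Moulin [6] also randomize the detector. Furon and Duhamel [7] use a quadratic detector, which has more parameters to estimate. To our knowledge, this literature has no matching upper and lower bounds over all schemes and all attacks. The Gaussian game of Moulin and Mıhçak [8] does range over all strategies, but it concerns capacity and allows no queries.

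More recent attacks are generic. Zhao et al. [9] add noise and then denoise, without queries. We use this idea for small $K$; its cost grows with the dimension. Zhang et al. [10] run a random walk that preserves quality rather than proximity to the input. On the defense side, Lee and Chang [11] resist adaptive queries in the latent space of a diffusion model. Their latent is generated rather than perturbed, so it obeys no small embedding budget.

Our scheme combines dithered quantization [12] with the randomized threshold of [5]. Its analysis is a coordinate-wise testing argument in the style of Assouad. Related square-root laws appear in noisy derivative-free optimization [13] and in the use of differential privacy against adaptive inputs [14].

### B. Adversarial Machine Learning Literature

`HopSkipJump` [15], `GeoDA` [16] and `CGBA` [17] estimate a normal vector by averaging random directions weighted by the answers. `SurFree` [18] does without this estimate. Their guarantees, like those of [1], need a regular boundary. Without regularity, approaching the closest adversarial point can take exponentially many queries [19]. This is why our benchmark is the embedding distortion.

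Computational concentration of measure [20], [21] does handle arbitrary regions. From it we borrow the idea of revealing the input progressively while steering a conditional probability of success. Its Gaussian results start from a Gaussian sample, and their cost is governed by a relative entropy. Given the key, a quantized content has infinite relative entropy with respect to the host, however small the embedding distortion. Our cost is governed by a Wasserstein distance instead. The analysis follows entropy along a diffusion, as Otto and Villani do [22].

## III. Problem Statement and Main Bricks

### A. Problem statement

The host is $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$. We work in a basis where $\Sigma=\mathrm{diag}(\sigma_j^2)$, with all $\sigma_j>0$. A *scheme* has three parts:

- a random key, independent of $X$;
- an embedder, which computes a marked content $Y$ from $X$ and the key;
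- a detector, given by a measurable function $f:\mathbb R^D\to[0,1]$ that depends on the key.

On a query $z$, the detector answers $\phi(z)=-1$ ("marked") with probability $f(z)$, and $\phi(z)=+1$ otherwise. It uses fresh randomness at each call. Deterministic detectors are the case $f\in\{0,1\}$. The scheme is *admissible* if
$$\mathbb E\|Y-X\|^2\le\Delta^2,\qquad \mathbb E f(X)\le e^{-\ell}.\tag{1}$$

An *attack* receives $Y$, makes $K$ adaptive queries in $\mathbb R^D$, and outputs $Z$. It may know the scheme, but not the key. Its success rate at distortion $d$ is
$$\mathrm{Succ}(d)=\mathbb P\big(\|Z-Y\|\le d,\ \phi(Z)=+1\big).$$
The value of the game is
$$d_K=\sup_{\text{admissible schemes}}\ \inf\{d:\text{some $K$-query attack has }\mathrm{Succ}(d)\ge 1/2\}.$$

We express it through the energy of the host below a water level $\tau$:
$$\mathcal E(\tau)=\sum_{j=1}^D\min(\sigma_j^2,\tau).$$
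This function is continuous and nondecreasing, and $\mathcal E(a\tau)\le a\,\mathcal E(\tau)$ for $a\ge1$.

### B. Gradual disclosure of the input

For $t>0$, put
$$A_t=e^{-t\Sigma^{-1}/2},\qquad C_t=\Sigma(I-A_t^2).$$
Let $(Y_t)$ be the Ornstein–Uhlenbeck process started at $Y$. It is the Markov process for which $Y_{s+t}$, given $Y_s$, has law $\mathcal N(A_tY_s,C_t)$. The attacker can simulate it. Set $m_t=A_tY_t$.

If $Y$ were an unmarked host, its law given $Y_t$ would be $\mathcal N(m_t,C_t)$. Two quantities measure how far the watermark moves us from that case:
$$k(t)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_t\mid\text{key})\,\|\,\mathcal N(0,\Sigma)\big),\qquad u_t=\mathbb E[Y\mid\text{key},Y_t]-m_t .$$

**Proposition 1.** *If $\mathbb E\|Y-X\|^2\le\Delta^2$, then $k$ is nonincreasing and*
$$\int_0^\infty k(t)\,dt\le\Delta^2,\qquad k(t)\le\frac{\Delta^2}{2t},\qquad \mathbb E\|u_t\|^2\le4\Delta^2 .$$

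### C. Gradient estimation with a single query

Let $F=1-2f$ be the mean answer. For a diagonal matrix $S\succ0$, define its smoothed version
$$F_S(z)=\mathbb E\,F(z+S^{1/2}N),\qquad N\sim\mathcal N(0,I).$$
The estimator studied in [1] averages terms of the form $\phi N$. One such term has norm about $\sqrt D$, while its mean has norm at most one. Nevertheless, its error costs nothing if we subtract its covariance from the smoothing.

**Proposition 2.** *Fix the key and a point $z$. Let $0\preceq P\prec S$ be diagonal, $g=\nabla F_S(z)$ and $\phi=\phi(z+S^{1/2}N)$. Then $\mathbb E[\phi N]=S^{1/2}g$ and*
$$\mathbb E\,F_{S-P}\big(z+P^{1/2}\phi N\big)\ \ge\ F_S(z)+g^\top(PS)^{1/2}g .\tag{2}$$

Inequality (2) has no error term and assumes no regularity of the detector.

## IV. Comparison of the Best Attack and the Best Defense

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Suppose that $\Delta>0$, $\ell\ge6$ and*
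$$\mathcal E(\Delta^2/\ell)\ge32\Delta^2.\tag{3}$$
*Then, for every $K\ge0$,*
$$c_1\ \le\ \frac{d_K^2}{\Delta^2+\mathcal E\big(\Delta^2/(\ell+\sqrt K)\big)}\ \le\ c_2 .\tag{4}$$
*The upper bound does not need (3). It is reached by an attack that depends only on $(\Sigma,\Delta,\ell,K)$.*

For $\Sigma=\sigma^2I$, condition (3) reads $\Delta^2\le\sigma^2D/32$ and $\ell\le D/32$. The watermark must be about 15 dB or more below the host, and the false-alarm probability must be at least $e^{-D/32}$.

### A. About the attack

Given $K$ and a tolerance $\varepsilon>0$, let $n=K+1$ and
$$\lambda=\frac{\Delta^2}{\varepsilon},\qquad \tau=\frac{9\lambda}{\sqrt n},\qquad \kappa=\frac{\Delta^2}{\Delta^2+\mathcal E(\tau)},\qquad t_i=\frac{\tau n^2}{i^2}\quad(1\le i\le n).$$

1. **Reserve variance.** Let $\Theta=\frac12\mathrm{diag}(\min(\sigma_j^2,\tau))$ and $\Sigma'=\Sigma-\Theta$. Put $B=(\Sigma'\Sigma^{-1})^{1/2}$ and $Y'=BY$.
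2. **Hide the input.** Run the process of Sec. III-B from $Y'$, with $\Sigma'$ in place of $\Sigma$. Write $m_i$ and $C_i$ for the values at time $t_i$. Put $\Gamma_i=C_i-C_{i+1}$ and $H_i=\Gamma_iC_i^{-1}$.
3. **Disclose and correct.** Start from $v_1=0$ and $S_1=C_1+\Theta$. For $i=1,\dots,K$, draw $N_i\sim\mathcal N(0,I)$ and set
$$\begin{aligned}\phi_i&=\phi\big(m_i+v_i+S_i^{1/2}N_i\big),& P_i&=\lambda^2H_i^2S_i^{-1},\\ v_{i+1}&=(I-\kappa H_i)v_i+P_i^{1/2}\phi_iN_i,& S_{i+1}&=S_i-\Gamma_i-P_i .\end{aligned}$$
4. **Output** $Z=m_n+v_n+S_n^{1/2}N_n$, with a fresh $N_n\sim\mathcal N(0,I)$.

The first query is nearly a fresh host, so it is rarely detected. Each iteration lets in a little more of $Y$, and of the watermark with it. The gradient step compensates, and the contraction keeps $v_i$ short. There is no binary search, and the total cost is $O(KD)$ operations in the eigenbasis of $\Sigma$.

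**Proposition 3.** *There are absolute constants $c$ and $K_0$ such that, for $K\ge K_0$, $\varepsilon\ge\max(e^{-\ell},K^{-1/4})$ and every admissible scheme,*
$$\mathbb P(\phi(Z)=-1)\le23\varepsilon+cK^{-1/4},\qquad \mathbb E\|Z-Y\|^2\le c\Big(\Delta^2+\mathcal E\Big(\frac{\Delta^2}{\varepsilon\sqrt K}\Big)\Big).$$

### B. About the defense

Assume (3), and fix $K$ and $\varepsilon\in(0,1)$. Let $\tau_*$ solve $\mathcal E(\tau_*)=2\Delta^2$. The defender's parameters are
$$\tau=\max\Big\{\tau_*,\ \frac{\sqrt\varepsilon\,\Delta^2}{90(\ell+\sqrt K)}\Big\},\qquad \tau_j=\min(\sigma_j^2,\tau),\qquad L_j^2=\frac{\varepsilon\tau_j}{2},\qquad p=\frac{\Delta^2}{\mathcal E(\tau)}\le\frac12 .$$

1. **Key.** Draw independent bits $b_j\sim\mathrm{Bernoulli}(p)$ and independent dithers $\theta_j$, uniform on $[0,L_j)$.
2. **Embedder.** If $b_j=1$, round $X_j$ to the nearest point of $\theta_j+L_j\mathbb Z$. Otherwise leave it unchanged.
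3. **Detector.** Compute
$$T(z)=\frac1{\Delta^2}\sum_j b_j\tau_j\sin^2\frac{\pi(z_j-\theta_j)}{L_j}.$$
Set $f(z)=\cos^2\chi(z)$, where $\chi(z)$ is $4\pi(T(z)-1/8)$ clipped to $[0,\pi/2]$.

Thus $f=1$ when $T\le1/8$, and $f=0$ when $T\ge1/4$.

**Proposition 4.** *This scheme is admissible and always detects $Y$. Its false-alarm bound holds for every fixed content: $\mathbb Ef(z)\le e^{-\ell}$ for all $z$. For $d^2=\varepsilon^2\mathcal E(\tau)/2000$, every $K$-query attack satisfies*
$$\mathbb P\big(\|Z-Y\|\le d,\ f(Z)<1\big)\le\varepsilon .$$

Any output with a nonzero chance of escaping detection counts as a success here. The attacker's computing power is unlimited.

The detector can also be made deterministic, at the price of a long key. Store one random answer for each point of a fine grid, and round each query to that grid. An attack on this detector can be simulated on the randomized one by rounding and caching. For a fine enough grid, Proposition 4 therefore holds with $d/2$ in place of $d$.

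## V. Consequences

*a) When queries help.* For a white host, (4) becomes
$$d_K^2\asymp\Delta^2+D\min\Big\{\sigma^2,\frac{\Delta^2}{\ell+\sqrt K}\Big\}.$$
Table I lists the three regimes. When $\Delta^2>\ell\sigma^2$, the first plateau is at $\sigma^2D$ and lasts until $K\asymp\Delta^4/\sigma^4$.

TABLE I: Value of the game for a white host with $\Delta^2\le\ell\sigma^2$.

| Budget | Order of $d_K^2$ | An optimal attack |
|---|---|---|
| $K\lesssim\ell^2$ | $\Delta^2D/\ell$ | Noise, without queries |
| $\ell^2\lesssim K\lesssim D^2$ | $\Delta^2D/\sqrt K$ | Gradient estimation |
| $K\gtrsim D^2$ | $\Delta^2$ | Gradient estimation |

*b) Comparison with a hyperplane.* Take $K\ll D$, a poor starting direction and a negligible search overhead. The formulas of [1] then give `CGBA` a squared distortion of about $(\pi/2)\,d^{\star2}D/K$, where $d^\star$ is the distance to the hyperplane. A well-designed detector slows this decay from $K^{-1}$ to $K^{-1/2}$. Measured against the embedding distortion, no detector can slow it further.

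*c) Colored hosts.* By (6) below, the gradient steps in coordinate $j$ have variance at most $(\tau/2n)e^{-\tau/2\sigma_j^2}$. They almost ignore the components far below the water level. This agrees with the practice of estimating gradients in the low frequencies [1].

*d) Classifiers.* Proposition 3 does not need a key. Take any classifier and any distribution $\mu$ of inputs. Suppose that a known Gaussian $\nu$ receives the target label with probability at least $1-e^{-\ell}$. Couple $Y\sim\mu$ and $X\sim\nu$ optimally. Proposition 3 then gives a targeted attack for any known bound $\Delta$ on the Wasserstein distance $W_2(\mu,\nu)$.

## VI. Conclusions

For Gaussian hosts, the resistance of the best watermark to oracle attacks is set by one water level, $\Delta^2/(\ell+\sqrt K)$. Gradient estimation with one query per iteration is optimal up to constants, even when the opponent designs the boundary. Sparse dithered quantization with a soft threshold is an optimal defense in the same sense.

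The results are theoretical, and the constants are not optimized. The defender knows the budget $K$, marks one content per key, and keeps no memory between queries. Detectors with memory and general non-Gaussian hosts remain open.

## Appendix

Besides textbook inequalities, we use two published results.

**(T) Talagrand's inequality** [23]. For any law $\pi$ and any $\Gamma\succ0$, there is a coupling of $U\sim\pi$ and $\xi\sim\mathcal N(m,\Gamma)$ such that
$$\mathbb E\|\Gamma^{-1/2}(U-\xi)\|^2\le2\,\mathrm{KL}(\pi\,\|\,\mathcal N(m,\Gamma)).$$

**(E) Evolution variational inequality** [24, Ch. 11]. Let $\nu=\mathcal N(0,\Sigma)$. Let $\mu_t$ be the law of the process of Sec. III-B, started from a law $\mu_0$ with finite second moment. Then $\frac{d}{dt}W_2^2(\mu_t,\nu)\le-\mathrm{KL}(\mu_t\|\nu)$ for almost every $t>0$, and so
$$\int_0^\infty\mathrm{KL}(\mu_t\|\nu)\,dt\le W_2^2(\mu_0,\nu).$$
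Our process has drift $-\frac12\Sigma^{-1}y$ and unit diffusion, so it runs at half the speed of the flow in [24].

### Proof of Proposition 1

Monotonicity is the data-processing inequality. For the integral, apply (E) given the key, and average. The pair $(Y,X)$ is a valid coupling because $X$ is independent of the key.

Let $(X_t)$ be the same process started at $X$. Given $X$, $Y$ and the key, both $Y_t$ and $X_t$ are Gaussian with covariance $C_t$. Their means differ by $A_t(Y-X)$, and $A_t^2C_t^{-1}\preceq I/t$. Hence the relative entropy of $(\text{key},X,Y_t)$ with respect to $(\text{key},X,X_t)$ is at most $\Delta^2/2t$. By the chain rule,
$$k(t)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\text{key},Y_t)\,\|\,\mathcal N(m_t,C_t)\big)\le\frac{\Delta^2}{2t}.$$
This bounds $k(t)$. Together with (T) and $C_t\preceq tI$, it also gives
$$\mathbb E\big\|\mathbb E[X\mid\text{key},Y_t]-m_t\big\|^2\le\Delta^2 .$$
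Since $\mathbb E\|\mathbb E[Y-X\mid\text{key},Y_t]\|^2\le\Delta^2$, the triangle inequality yields $\mathbb E\|u_t\|^2\le4\Delta^2$. ∎

### Proof of Proposition 2

Let $\psi(y)=F(z+S^{1/2}y)$, so that $\mathbb E[\phi\mid N]=\psi(N)$. Gaussian integration by parts gives $\mathbb E[\psi(N)N]=S^{1/2}g$.

Expand $\psi=\sum_a\hat\psi_ah_a$ in orthonormal Hermite polynomials, indexed by multi-indices $a$. Put $\rho=(PS^{-1})^{1/2}$ and
$$\Psi(y)=F_{S-P}(z+P^{1/2}y)=\mathbb E\,\psi\big(\rho y+(I-\rho^2)^{1/2}N'\big),\qquad N'\sim\mathcal N(0,I).$$
By Mehler's formula, $\Psi=\sum_a\rho^a\hat\psi_ah_a$, where $\rho^a=\prod_j\rho_{jj}^{a_j}\ge0$. Since $\phi=\pm1$, the value $h_a(\phi N)$ equals $h_a(N)$ for even $|a|$ and $\phi\,h_a(N)$ for odd $|a|$. Therefore
$$\mathbb E\,\Psi(\phi N)=\hat\psi_0+\sum_{|a|\text{ odd}}\rho^a\hat\psi_a^2 .$$
Here $\hat\psi_0=F_S(z)$, and the terms of degree one add up to $g^\top(PS)^{1/2}g$. The remaining terms are nonnegative. ∎

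### Proof of Proposition 3

Let $X'=BX\sim\mathcal N(0,\Sigma')$. Since $\|B\|\le1$, Proposition 1 applies to $(X',Y')$. Below, $k$ and $u_i=u_{t_i}$ refer to this pair.

Let $\mathcal F_i$ be generated by the key, by $m_1,\dots,m_i$, and by $(N_j,\phi_j)_{j<i}$. The first $i$ queries use $Y'$ only through $m_1,\dots,m_i$. With the Markov property, this has two consequences. Given $\mathcal F_i$:

- the pair $(N_i,\phi_i)$ is independent of $(Y',m_{i+1})$;
- the law of $(Y',m_{i+1})$ depends only on the key and $m_i$.

In particular, $u_i=\mathbb E[Y'-m_i\mid\mathcal F_i]$. We write
$$z_i=m_i+v_i,\qquad g_i=\nabla F_{S_i}(z_i),\qquad G_i=\lambda g_i-\kappa v_i,\qquad V=\max_{i\le n}\mathbb E\|v_i\|^2<\infty .$$

**Step 1: the schedule.** All matrices are diagonal and deterministic. Consider one coordinate, with variance $\sigma^2$ in $\Sigma$ and $s\in[\sigma^2/2,\sigma^2]$ in $\Sigma'$. The function $C(t)=s(1-e^{-t/s})$ satisfies $te^{-t/2s}\le C(t)\le t$, and $C(t)/t$ decreases. Since $t_i/t_{i+1}-1=(2i+1)/i^2\le3/i$,
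$$0\prec H_i\prec I,\qquad \Gamma_i\preceq\frac3i\,C_{i+1},\qquad C_i\preceq4C_{i+1}.\tag{5}$$
Also $\Gamma_i\le(t_i-t_{i+1})e^{-t_{i+1}/s}$ and $C_i\ge t_{i+1}e^{-t_{i+1}/2s}$. Thus
$$\frac{H_i^2}{C_i}=\frac{\Gamma_i^2}{C_i^3}\le\frac{36}{\tau n^2}e^{-\tau/2s},\qquad \frac{\lambda^2H_i^2}{C_i}\le\frac{\tau}{2n}e^{-\tau/2s}\le\frac{\Theta}{n}.\tag{6}$$
We used $(2i+1)^2(i+1)^2\le36i^4$, $\lambda^2=\tau^2n/81$ and $\tau e^{-\tau/2s}\le\min(\tau,s)$.

Now $S_i=C_i+\Theta-\sum_{j<i}P_j$. By induction, $S_i\succeq C_i$ and $P_i\preceq\Theta/n$, so the attack is well defined. Moreover, $C_n\ge(1-e^{-1})\min(s,\tau)\ge\Theta/2$ in each coordinate. With (5), this gives
$$S_i-S_{i+1}=\Gamma_i+P_i\preceq\frac5i\,S_{i+1}.\tag{7}$$

**Step 2: the cost of disclosure.** Suppose for a moment that the process starts at $X'$. Then $m_i$, $m_{i+1}-m_i$ and $X'-m_{i+1}$ are independent centered Gaussians, and the last two have covariances $\Gamma_i$ and $C_{i+1}$. Given $m_i$ and the starting point $x$, the increment $m_{i+1}-m_i$ thus has mean $H_i(x-m_i)$. This conditional mean does not depend on the starting law. For the process started at $Y'$, we obtain
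$$\mathbb E[m_{i+1}-m_i\mid\mathcal F_i]=H_iu_i .\tag{8}$$

Both processes have the same forward kernel. Applying the chain rule to $(m_i,m_{i+1})$ in both orders gives
$$\eta_i:=k(t_{i+1})-k(t_i)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(m_{i+1}-m_i\mid\mathcal F_i)\,\|\,\mathcal N(0,\Gamma_i)\big).$$
By (T), on an enlarged probability space,
$$m_{i+1}-m_i=\xi_i+e_i,\qquad \mathbb E\|\Gamma_i^{-1/2}e_i\|^2\le2\eta_i .\tag{9}$$
Given $\mathcal F_i$, we have $\xi_i\sim\mathcal N(0,\Gamma_i)$, and $(\xi_i,e_i)$ is independent of $(N_i,\phi_i)$.

Since $k$ is nonincreasing,
$$\sum_it_i\eta_i\le4\sum_it_{i+1}\eta_i=4\int_0^\infty\sum_{i:\,t_{i+1}\ge t}\eta_i\,dt\le4\int_0^\infty k(t)\,dt\le4\Delta^2 .\tag{10}$$
We have $\mathbb E[e_i\mid\mathcal F_i]=H_iu_i$ and $H_i^{-1}\preceq t_i\Gamma_i^{-1}$. Jensen's inequality, (9) and (10) then give
$$\sum_i\mathbb E\,u_i^\top H_iu_i\le2\sum_it_i\eta_i\le8\Delta^2 .\tag{11}$$

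**Step 3: one iteration.** Write $z_{i+1}=z_i+a_i+r_i$, where
$$a_i=P_i^{1/2}\phi_iN_i+\xi_i,\qquad r_i=e_i-\kappa H_iv_i .$$
Let $R_i^2=\mathbb E\|S_{i+1}^{-1/2}r_i\|^2$. Integrate over $\xi_i$ and apply Proposition 2, noting that $(P_iS_i)^{1/2}=\lambda H_i$:
$$\mathbb E[F_{S_{i+1}}(z_i+a_i)\mid\mathcal F_i]\ge F_{S_i}(z_i)+\lambda g_i^\top H_ig_i .\tag{12}$$

It remains to add $r_i$. For any $S$ and $z$,
$$S^{1/2}\nabla^2F_S(z)S^{1/2}=\mathbb E\big[F(z+S^{1/2}N)(NN^\top-I)\big].$$
This matrix has Frobenius norm at most $\sqrt2$, because $|F|\le1$ and $\mathrm{Var}(N^\top MN)=2\|M\|_{\rm F}^2$ for symmetric $M$. Taylor's formula gives
$$F_{S_{i+1}}(z_{i+1})\ge F_{S_{i+1}}(z_i+a_i)+\nabla F_{S_{i+1}}(z_i+a_i)^\top r_i-\|S_{i+1}^{-1/2}r_i\|^2 .\tag{13}$$

We compare the gradient in (13) with $g_i$. For $a\sim\mathcal N(0,S_i-S_{i+1})$, the vector $\nabla F_{S_{i+1}}(z_i+a)$ has mean $g_i$. The Gaussian Poincaré inequality, the Frobenius bound and (7) give
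$$\mathbb E_a\big\|S_{i+1}^{1/2}\big(\nabla F_{S_{i+1}}(z_i+a)-g_i\big)\big\|^2\le10/i .$$
Since $\phi_iN_i\in\{N_i,-N_i\}$, the conditional law of $a_i$ is at most twice the law of $a$. The same bound therefore holds for $a_i$, with $20/i$.

Finally, $\mathbb E[r_i\mid\mathcal F_i]=H_i(u_i-\kappa v_i)$. Combining (12), (13) and the Cauchy–Schwarz inequality,
$$\mathbb EF_{S_{i+1}}(z_{i+1})\ge\mathbb EF_{S_i}(z_i)+\mathbb E\,g_i^\top H_i(G_i+u_i)-\delta_i,\qquad \delta_i=\sqrt{20/i}\,R_i+R_i^2 .\tag{14}$$

**Step 4: the errors.** From (5), (6), (9) and $S_{i+1}\succeq C_{i+1}$,
$$R_i\le\sqrt{\frac{6\eta_i}{i}}+\frac{12\kappa\sqrt V}{n\sqrt\tau}.$$
Using $t_i=\tau n^2/i^2$, (10) and the Cauchy–Schwarz inequality,
$$\sum_i\frac{\sqrt{\eta_i}}{i}\le\frac{2\Delta}{\sqrt{\tau n}},\qquad\sum_i\frac{\eta_i}{i}\le\frac{4\Delta^2}{\tau n}.$$
Put $\omega=(\Delta^2+\kappa V)/(\tau n)$. Since $\kappa\le1$ and $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, we get $\sum_i\delta_i=O(\sqrt\omega+\omega)$ with an absolute constant. As $\tau n=9\lambda\sqrt n$, there is an absolute $c'$ such that
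$$\lambda\Big(\sqrt\omega+\sum_i\delta_i\Big)\le\gamma\,(\lambda+\Delta^2+\kappa V),\qquad\gamma:=c'n^{-1/4}.\tag{15}$$
Choose $K_0$ so that $\gamma\le1/8$.

**Step 5: the potential.** Define
$$\Phi_i=\mathbb E\Big[\lambda\big(1-F_{S_i}(z_i)\big)+\frac\kappa2\|v_i\|^2-\kappa\,v_i^\top(Y'-m_i)\Big].$$
Given $\mathcal F_i$, the increment $v_{i+1}-v_i$ has mean $H_iG_i$ and total variance at most $\mathrm{tr}\,P_i$. It is independent of $Y'-m_{i+1}$, whose mean is $(I-H_i)u_i$ by (8). We drop the index $i$ on the right-hand side. With (14),
$$\begin{aligned}\Phi_{i+1}-\Phi_i\le\ \mathbb E\Big[&-\lambda g^\top H(G+u)+\kappa v^\top HG+\frac\kappa2\|HG\|^2\\&+\kappa v^\top Hu-\kappa G^\top H(I-H)u\Big]+\frac\kappa2\mathrm{tr}\,P+\lambda\delta .\end{aligned}$$
The first, second and fourth terms in the bracket add up to $-G^\top H(G+u)$. Write $\|x\|_H^2=x^\top Hx$. Since $\kappa\le1$ and $0\prec H\prec I$, the bracket is at most
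$$-\tfrac12\|G\|_H^2+2\|G\|_H\|u\|_H\le2\|u\|_H^2 .$$
Now sum, using (11) and $\frac\kappa2\mathrm{tr}\,\Theta=\kappa\mathcal E(\tau)/4\le\Delta^2/4$. For every $j\le n$,
$$\Phi_j\le\Phi_1+\frac{65}{4}\Delta^2+\lambda\sum_i\delta_i .\tag{16}$$

If the process started at $X'$, the first query would have law $\mathcal N(0,\Sigma'+\Theta)=\mathcal N(0,\Sigma)$, independently of the key. By (1), Pinsker's inequality and Proposition 1,
$$\Phi_1\le\lambda\big(2e^{-\ell}+\sqrt{2k(t_1)}\big)\le2\Delta^2+\lambda\sqrt\omega .$$
Proposition 1 also bounds the cross term:
$$\mathbb E\,v_j^\top(Y'-m_j)=\mathbb E\,v_j^\top u_j\le\tfrac14\mathbb E\|v_j\|^2+4\Delta^2 .$$
Insert these two bounds and (15) in (16). For every $j\le n$,
$$\lambda\,\mathbb E\big[1-F_{S_j}(z_j)\big]+\frac\kappa4\mathbb E\|v_j\|^2\le23\Delta^2+\gamma\lambda+\frac{\kappa V}{8}.\tag{17}$$

**Step 6: conclusion.** Both terms on the left of (17) are nonnegative. Choosing $j$ where $V$ is attained gives $\kappa V/8\le23\Delta^2+\gamma\lambda$. For $j=n$, the first term equals $2\lambda\,\mathbb P(\phi(Z)=-1)$. Hence
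$$\mathbb P(\phi(Z)=-1)\le23\varepsilon+\gamma .$$
Since $\varepsilon\ge K^{-1/4}$, we have $\gamma\lambda\le c'\Delta^2$. Therefore
$$V\le8(23+c')\big(\Delta^2+\mathcal E(\tau)\big).$$

Let $m_n^X$ be built from $X'$ with the same noise as $m_n$, and let $A=e^{-\tau\Sigma'^{-1}/2}$. Then
$$Z-Y=v_n+(A^2B-I)(Y-X)+(m_n^X-X')+(X'-X)+S_n^{1/2}N_n .$$
The five terms have second moments at most $V$, $\Delta^2$, $\mathrm{tr}\,C_n$, $\mathrm{tr}\,\Theta$ and $\mathrm{tr}(C_n+\Theta)$. For the fourth, we used $(I-B)^2\Sigma\preceq(I-B^2)\Sigma=\Theta$. The last three are $O(\mathcal E(\tau))$, and $\mathcal E(\tau)\le9\,\mathcal E(\Delta^2/(\varepsilon\sqrt K))$. ∎

### Proof of Proposition 4

**Admissibility.** By (3), $\mathcal E(\Delta^2/16\ell)\ge2\Delta^2$. So $\tau_*$ exists and $\tau\le\Delta^2/16\ell$.

On a marked coordinate, $Y_j-X_j$ is uniform on $[-L_j/2,L_j/2]$ and independent of $X$. Thus
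$$\mathbb E\|Y-X\|^2=\frac p{12}\sum_jL_j^2=\frac{\varepsilon\Delta^2}{24}\le\Delta^2.$$
Since $T(Y)=0$, the content $Y$ is always detected. For a fixed $z$, $T(z)$ is a sum of independent variables in $[0,\tau/\Delta^2]$, with total mean $1/2$. Chernoff's bound gives
$$\mathbb Ef(z)\le\mathbb P(T(z)\le1/4)\le e^{-\Delta^2/16\tau}\le e^{-\ell}.$$

On marked coordinates, $Y_j\equiv\theta_j$ modulo $L_j$. The statistic can therefore be written without the dithers:
$$T(z)=\frac1{\Delta^2}\sum_jb_j\tau_j\sin^2\frac{\pi(z_j-Y_j)}{L_j}.\tag{18}$$
From $\sin^2x\le x^2$, we also have
$$\sum_j\tau_j\sin^2\frac{\pi(z_j-Y_j)}{L_j}\le\frac{2\pi^2}{\varepsilon}\|z-Y\|^2 .\tag{19}$$

**Case $\tau=\tau_*$.** Here $d^2=\varepsilon^2\Delta^2/1000$. By (18) and (19), $T(z)<1/8$ whenever $\|z-Y\|\le d$. No attack can succeed.

**Case $\tau>\tau_*$.** Here $K\tau^2/\Delta^4\le\varepsilon/8100$. Fix a coordinate $j$. Consider the record made of the bits $(b_i)_{i\ne j}$, the content $Y$, the attacker's coins and the $K$ answers. Let $\mathbb P_0$ and $\mathbb P_1$ be its laws given $b_j=0$ and $b_j=1$. We bound
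$$\mathsf h_j^2=\int\big(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1}\big)^2=2-2\int\sqrt{d\mathbb P_0\,d\mathbb P_1}.$$

Before the first query, only the law of $Y_j$ differs. It is $\mathcal N(0,\sigma_j^2)$, with or without an added uniform variable. By convexity, the relative entropy between the two is at most $L_j^2/24\sigma_j^2\le\varepsilon/48$. This also bounds their squared Hellinger distance.

Given the same past record, the next query is the same under both laws. By (18), the two values of $T$ at that query differ by at most $\tau/\Delta^2$. The two angles $\chi_0,\chi_1$ then differ by at most $4\pi\tau/\Delta^2$. The Hellinger affinity of the two answers is
$$\cos\chi_0\cos\chi_1+\sin\chi_0\sin\chi_1\ge1-8\pi^2\tau^2/\Delta^4 .$$
Summing out the answers from last to first gives
$$\mathsf h_j^2\le\frac\varepsilon{48}+\frac{16\pi^2K\tau^2}{\Delta^4}\le\frac{\varepsilon}{24}.\tag{20}$$

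Let $\mathcal A$ be the event $\|Z-Y\|\le d$, and let
$$w_j=\mathbf 1_{\mathcal A}\sin^2\frac{\pi(Z_j-Y_j)}{L_j}\in[0,1].$$
This is a function of the record. The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_1w_j}\le\sqrt{\mathbb E_0w_j}+\mathsf h_j$. Moreover, $\mathbb E_0w_j\le2\,\mathbb Ew_j$, because $p\le1/2$. With (20),
$$\mathbb E_1w_j\le4\,\mathbb Ew_j+\varepsilon/12 .$$
By (18), (19) and the definition of $p$,
$$\mathbb E[T(Z)\mathbf 1_{\mathcal A}]=\sum_j\frac{\tau_j}{\mathcal E(\tau)}\,\mathbb E_1w_j\le\frac{8\pi^2d^2}{\varepsilon\,\mathcal E(\tau)}+\frac\varepsilon{12}\le\frac\varepsilon8 .$$
The event $f(Z)<1$ requires $T(Z)>1/8$. Markov's inequality concludes. ∎

### Proof of Theorem 1

**Lower bound.** Apply Proposition 4 with $\varepsilon=1/4$. Its water level satisfies
$$\mathcal E(\tau)\ge\max\Big\{2\Delta^2,\ \frac1{180}\,\mathcal E\Big(\frac{\Delta^2}{\ell+\sqrt K}\Big)\Big\}.$$

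**Upper bound.** It suffices to give an attack that is detected with probability at most $1/4$ and whose mean squared distortion is at most a constant times the denominator of (4). Markov's inequality then gives success rate at least $1/2$ at twice the root mean square distortion.

Choose an absolute $K_1\ge\max(K_0,200^4)$ such that $cK_1^{-1/4}\le1/8$. If $K\ge\max(K_1,\ell^2)$, apply Proposition 3 with $\varepsilon=1/200\ge e^{-6}$. The detection probability is at most $23/200+1/8<1/4$, and $\ell+\sqrt K\le2\sqrt K$.

Otherwise $\ell+\sqrt K=O(\ell)$. Make no query, and output the point $Y_t$ of Sec. III-B with $t=4\Delta^2/\ell$. Let $q$ be its detection probability. Data processing and Proposition 1 give
$$q\ell-\ln2\le k(t)\le\ell/8,$$
so $q\le1/4$ for $\ell\ge6$. Couple $Y_t$ and $X_t$ through the same noise. Then $Y_t-Y=(A_t-I)(Y-X)+(X_t-X)$, and
$$\mathbb E\|X_t-X\|^2=2\,\mathrm{tr}\,\Sigma(I-A_t)\le2\,\mathcal E(t).$$
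Hence $\mathbb E\|Y_t-Y\|^2\le2\Delta^2+16\,\mathcal E(\Delta^2/\ell)$, which is of the required order. ∎
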